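\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\usepackage[end]{algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textit{Corollary}}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Exact Asymptotic Regret of Prioritized and Fair Spectrum Access without Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the decentralized multi-armed bandit in which $M$ users share $N$ Bernoulli channels and each user observes only the state of the channel it selects. For both prioritized and fair access, we determine on every instance the smallest possible coefficient of $\ln n$ in the regret after $n$ slots. When users on the same channel sense the same state, we do so for every Lipschitz rule that divides the throughput among ranked users. Prioritized access is then as cheap as unconstrained access. Its worst-case cost relative to a central controller is exactly the harmonic number $H_{\min\{M,N-M\}}$. Equal expected rewards can be had at the same cost, so the $M(N-M)$ scaling that was regarded as order-optimal can be improved to $(N-M)\log M$. Equal realized rewards cost strictly more, up to exactly $M$ times the centralized regret, and round-robin is in general not the best way to obtain them. We also find both coefficients under noisy sensing. They take the same values at every positive noise level, and these generally exceed the noiseless values. Under noise, fixed time divisions are the only analytic rules compatible with logarithmic regret. All upper bounds are attained by deterministic policies that do not know the horizon.
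\end{abstract}

\section{Introduction}\label{sec:intro}

In opportunistic spectrum access, $M$ secondary users look for idle slots on $N>M$ channels with unknown statistics, and users who pick the same channel interfere. We consider the setting of Gai and Krishnamachari~\cite{GK}, in which a user learns only from the states of the channels it picks. No action of one user affects what another sees, so even implicit communication is impossible. We ask how much throughput must then be lost to learning.

For a central controller the answer is classical. Let the means of the channels (arms) be $\theta_1>\dots>\theta_N$, and let $I(\cdot,\cdot)$ be the Bernoulli Kullback--Leibler divergence. By the work of Lai and Robbins~\cite{LR} and Anantharam \emph{et al.}~\cite{AVW}, the optimal regret is $(C_0+o(1))\ln n$, where
\begin{equation}
C_0=\sum_{i>M}\frac{\theta_M-\theta_i}{I(\theta_i,\theta_M)}.
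\end{equation}

Two decentralized problems are distinguished in~\cite{GK}. In \emph{prioritized access}, user $m$ should obtain the $m$-th best arm. In \emph{fair access}, all users should earn the same reward. That paper gives logarithmic-regret policies for both. It defines fairness through expected rewards, and describes the $M(N-M)$ scaling of its fair policy as order-optimal. This rests on a lower bound that Liu and Zhao~\cite{LZ} stated for a class of time-division policies (see also~\cite{AMTS}), with coefficient
\begin{equation}
C_{\rm LZ}=\sum_{j\le M}\sum_{i>M}\frac{\theta_M-\theta_i}{I(\theta_i,\theta_j)}.
\end{equation}
Besson and Kaufmann~\cite{BK} later proposed the coefficient $MC_0$ for policies that share the best arms equally in expectation.

Both bounds turned out to fail when collisions are observed. Collisions can then carry messages~\cite{SIC}, and $C_0$ itself is attainable~\cite{DPE}. Signaling is possible even when a collision only shows up as a zero reward~\cite{HCT}. With no collision feedback at all, the factor $M$ has been regarded as unavoidable~\cite[Secs.~3.3 and 4.3]{Survey}. Work on that model has established $\sqrt{n\log n}$ worst-case regret~\cite{BB,BBS}, and the attainable dependence on the gaps up to factors polynomial in $N$ and $\log n$~\cite{LS}. To our knowledge, the optimal coefficient was not known for either access problem.

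We determine both coefficients, as summarized in Table~\ref{tab:main}. With \emph{common sensing}, the model of~\cite{GK}, users on the same channel see the same state. For this model we obtain an explicit formula that covers general rules for sharing the throughput, and also the problem with no sharing constraint. The price of having no communication turns out to be a harmonic number in the worst case. With \emph{noisy sensing}, which includes the independent observations of~\cite{LS}, we prove that the optimal coefficients are exactly $C_{\rm LZ}$ and $MC_0$, provided that priority and fairness refer to realized rewards.

\begin{table}[h]
\centering
\caption{Optimal coefficient of $\ln n$. The costs $c_j$ and the indices $J_m$ are given in (\ref{eq:closed}) and (\ref{eq:Jfair}).}
\label{tab:main}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & prioritized & fair\\ \hline
common sensing & $\sum_m c_m$ & $\sum_m c_{J_m}$\\
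\quad supremum of ratio to $C_0$ & $H_{\min\{M,N-M\}}$ & $M$\\
noisy sensing & $C_{\rm LZ}$ & $MC_0$
\end{tabular}
\end{table}

Our policy rests on the fact that a user need not identify the $j$-th best arm, as it does under the SL($K$) policy of~\cite{GK}. By colliding $o(\ln n)$ times, the users acquire a rough estimate that they all share. Each user then only verifies that the arms assigned to it by this estimate are among the $M$ best. For the arm of rank $j$ to fail this check, $M-j+1$ lower-ranked arms must all beat it. This is much cheaper to rule out than a single such arm.

We use several known ideas. Regret coefficients are expressed as linear programs in~\cite{GL}, and the pattern of estimating, testing and recovering appears in~\cite{LSz}. Exploring in place of the $M$-th arm goes back to~\cite{AVW}. Identical observations are used to keep learners in step in~\cite{NPC}, among others. Our schedule is a discrete curtain coupling, and its exchange argument is due to Beiglb\"ock and Juillet~\cite{BJ}. The analysis of noise uses Witsenhausen's maximal correlation argument~\cite{Wit}.

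Section~\ref{sec:form} sets up the problem. Section~\ref{sec:cost} computes the cost of verifying an arm and finds the cheapest schedule. Section~\ref{sec:dlv} presents the policy, and Sections~\ref{sec:common} and~\ref{sec:noisy} prove that it is optimal. Section~\ref{sec:num} evaluates the coefficients, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}

The state vectors $X(t)\in\{0,1\}^N$ are i.i.d.\ over slots and have independent coordinates. Their mean $\theta$ is an unknown vector in $(0,1)^N$, whose entries are distinct as in~\cite{GK}. In the analysis we label the arms so that $\theta_1>\dots>\theta_N$, and we write
\[
v=(\theta_1,\dots,\theta_M),\quad L=N-M,\quad \Delta_i=\theta_M-\theta_i .
\]

Sensing is governed by a parameter $\rho\in[0,1]$. The \emph{view} $X^m(t)$ of user $m$ equals $X(t)$ with probability $\rho$, and is otherwise an independent copy of it. These choices and copies are independent over users and slots, and the user is not told which case occurred. Sensing is \emph{common} if $\rho=1$ and \emph{noisy} if $\rho<1$.

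In slot $t$, user $m$ plays an arm $i=a_m(t)$ and observes $X^m_i(t)$ and nothing else. If it is alone on that arm, it earns $X_i(t)$. In a collision, either nobody is paid (model $\mathbf M_1$) or only the user of smallest index is paid (model $\mathbf M_2$). Our theorems hold in both models. Each user knows $M$, $N$, $\rho$, its index and the time. Its action is a function of its own past observations and of a random seed $\omega$, independent of all states and views. The lower bounds allow the users to share $\omega$. Our policies do not use it.

Let $W_m(n)$ be the total reward of user $m$ in the first $n$ slots, and let $T_{m,i}(n)$ be the number of times it plays arm $i$ in those slots. The regret is
\begin{equation}
\Reg(\theta;n)=n\sum_{j\le M}\theta_j-\sum_m\E_\theta W_m(n).
\end{equation}
A policy is \emph{uniformly good} if $\Reg(\theta;n)=o(n^\alpha)$ for all $\theta$ and all $\alpha>0$.

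\begin{definition}
A \emph{sharing rule} is a locally Lipschitz map $r$ on $\{1>v_1>\dots>v_M>0\}$ such that, for each $v$, we have $r_1(v)\ge\dots\ge r_M(v)$ and $r(v)=Pv$ for some doubly stochastic matrix $P$. It is a \emph{time-division rule} if one matrix $P$ serves for all $v$. A policy \emph{implements} $r$ if it is uniformly good and $W_m(n)/n\to r_m(v)$ in probability for all $m$ and $\theta$.
\end{definition}

Prioritized access is the rule $r_m(v)=v_m$. Fair access is the rule $r_m(v)=\bar\theta$, where $\bar\theta=\frac1M\sum_{j\le M}\theta_j$. Both are time-division rules. Implementing a rule constrains what each user earns, not which arms it uses. The weaker requirement of equal expected rewards is treated in Corollary~\ref{cor:harm}.

\begin{definition}
A function $C(\theta)$ is the \emph{optimal coefficient} for a class of policies if every policy in the class has $\liminf\Reg(\theta;n)/\ln n\ge C(\theta)$ for all $\theta$, and a single policy in the class has $\Reg(\theta;n)/\ln n\to C(\theta)$ for all $\theta$.
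\end{definition}

We record three elementary facts. Let the \emph{loss} $\ell_t\in[0,M]$ be $\sum_{j\le M}\theta_j$ minus the means of the arms on which a user is paid in slot $t$. Then $\Reg(\theta;n)=\E_\theta\sum_{t\le n}\ell_t$. Each arm pays at most one user, so comparing every user's mean payment with $\theta_M$ gives
\begin{equation}\label{eq:loss}
\sum_{t\le n}\ell_t\ge\sum_m\sum_{i>M}\Delta_iT_{m,i}(n).
\end{equation}
Call a slot \emph{lossy} unless the users occupy arms $1,\dots,M$, one each, and let $Z(n)$ count the lossy slots up to time $n$. A lossy slot has $\ell_t\ge\Delta_{M+1}$. Hence a uniformly good policy satisfies
\begin{equation}\label{eq:Z}
\E_\theta Z(n)=o(n^\alpha)\quad\text{for all }\alpha>0.
\end{equation}
By the law of large numbers for bounded martingale differences, it therefore also satisfies
\begin{equation}\label{eq:lln}
\frac{W_m(n)}{n}-\frac1n\sum_{t\le n}\theta_{a_m(t)}\to0\quad\text{in probability}.
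\end{equation}

\section{Verifying and Scheduling the Best Arms}\label{sec:cost}

We first define what it costs one user to verify that arm $j\le M$ is among the $M$ best. Put $h=M-j+1$, and $w_{j,i}=\Delta_i/I(\theta_i,\theta_j)$ for $i>M$. Call a nonnegative vector $(y_i)_{i>M}$ \emph{$j$-feasible} if any $h$ of its coordinates sum to at least $1$. Define
\begin{equation}\label{eq:lp}
c_j=\min\Big\{\sum_{i>M}w_{j,i}y_i:\ y\text{ is $j$-feasible}\Big\}.
\end{equation}
If $h>L$, there is no constraint and $c_j=0$.

\begin{lemma}\label{lem:cost}
We have $c_1\le\dots\le c_M=C_0$ and $c_j\le C_0/h$. If $h\le L$, then
\begin{equation}\label{eq:closed}
c_j=\min_{B}\frac{\sum_{i\in B}w_{j,i}}{|B|-L+h},
\end{equation}
where $B$ ranges over the subsets of $\{M+1,\dots,N\}$ with $|B|>L-h$.
\end{lemma}

\begin{IEEEproof}
As $j$ grows, the weights grow and the feasible set shrinks. For $j=M$ the constraints are $y_i\ge1$, so $c_M=C_0$. The choice $y_i=1/h$ gives $c_j\le C_0/h$.

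Any $h$ coordinates include at least $|B|-L+h$ elements of $B$. So $y^B=\mathbf 1_B/(|B|-L+h)$ is $j$-feasible, and $c_j$ is at most the right side of (\ref{eq:closed}), which we call $c$. Conversely, let $y$ be $j$-feasible. Let $A$ index $h$ smallest coordinates of $y$, and let $B_s=\{i:y_i>s\}$. Then $|A\cap B_s|=\max\{|B_s|-L+h,0\}$, and
\begin{align*}
\sum_iw_{j,i}y_i&=\int_0^\infty\sum_{i\in B_s}w_{j,i}\,ds\\
&\ge c\int_0^\infty|A\cap B_s|\,ds=c\sum_{i\in A}y_i\ge c.
\end{align*}
\end{IEEEproof}

We will see that a user who alternates among several arms pays the cost of the worst of them. Accordingly, define the \emph{depth} of row $m$ of a doubly stochastic matrix $P$ as $d_m(P)=\max\{j:P_{mj}>0\}$. Fix a sharing rule and write $r=r(v)$. Let $J_m$ be the smallest $j\in\{m,\dots,M\}$ such that
\begin{equation}\label{eq:J}
\sum_{l=m-p+1}^{m}r_l\ \ge\sum_{l=j-p+1}^{j}v_l\qquad\text{for }p=1,\dots,m.
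\end{equation}
The next lemma shows that all depths can be minimized at once.

\begin{lemma}\label{lem:sched}
Let $\mathcal P$ be the set of doubly stochastic matrices with $Pv=r$.
\begin{enumerate}
\item[(a)] $J_m$ exists, and the $m$-th smallest depth of any $P\in\mathcal P$ is at least $J_m$.
\item[(b)] Some $P\in\mathcal P$ has $d_m(P)\le J_m$ for all $m$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Let $j$ be the $m$-th smallest depth, and take $m$ rows of depth at most $j$. Their mass lies in $j$ columns, so $j\ge m$. Among these rows, take the $p$ with the largest indices. Since $r$ is nonincreasing, their entries of $r$ sum to at most the left side of (\ref{eq:J}). These rows place mass $p$ on columns $1,\dots,j$, with at most $1$ on each. So the same sum is at least the right side of (\ref{eq:J}). Thus $j$ satisfies (\ref{eq:J}).

(b) Let $P$ maximize $\sum_{l,j}l\,P_{lj}v_j^2$ over $\mathcal P$. We claim that there are no rows $l<l'$ and columns $a<b<c$ with $P_{la},P_{lc},P_{l'b}>0$. Otherwise, write $v_b=\lambda v_a+(1-\lambda)v_c$ with $0<\lambda<1$. For small $\tau>0$, move masses $\lambda\tau$ in column $a$ and $(1-\lambda)\tau$ in column $c$ from row $l$ to row $l'$. Move mass $\tau$ in column $b$ from row $l'$ to row $l$. The result lies in $\mathcal P$, and the objective increases by
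\[
(l'-l)\,\tau\,\big(\lambda v_a^2+(1-\lambda)v_c^2-v_b^2\big)>0.
\]
This proves the claim.

Fix $m$ and let $\mu_a=\sum_{l\le m}P_{la}$. Let $j$ be the last column with $\mu_j>0$. Let $b$ be the last column before $j$ with $\mu_b<1$, or $b=0$ if there is none. Let $Q$ be the set of rows $l\le m$ that have mass in a column after $b$, and put $p=|Q|\ge1$.

If $b\ge1$, some row $l'>m$ uses column $b$, so by the claim no row of $Q$ has mass before column $b$. The rows of $Q$ therefore put total mass $\mu_j$ on column $j$, mass $1$ on each column strictly between $b$ and $j$, and any remaining mass on column $b$. Define $F(x)=\int_{x-p}^xv_{\lceil s\rceil}\,ds$, which is strictly decreasing on $[p,M]$. Then
\[
F(j-1+\mu_j)=\sum_{l\in Q}r_l\ge\sum_{l=m-p+1}^mr_l\ge F(J_m).
\]
Hence $j-1+\mu_j\le J_m$. Since $\mu_j>0$, we get $d_m(P)\le j\le J_m$.
\end{IEEEproof}

For prioritized access, $J_m=m$. For fair access, the case $p=m$ of (\ref{eq:J}) implies the others, so
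\begin{equation}\label{eq:Jfair}
J_m=\min\Big\{j\ge m:\ \frac1m\sum_{l=j-m+1}^j\theta_l\le\bar\theta\Big\}.
\end{equation}

\section{Distributed Learning with Verification}\label{sec:dlv}

Our policy, DLV, is shown in Algorithm~\ref{alg:dlv}. It accepts any sharing rule if $\rho=1$, and any time-division rule if $\rho<1$. Epoch $k$ consists of the slots $2^k\le t<2^{k+1}$ and uses the accuracy $\eps=k^{-1/5}$. Choose $k_0\ge2$ such that $2^k\ge2MNk^2$ for all $k\ge k_0$. Before epoch $k_0$ the users play arbitrarily. A \emph{sweep} plays each arm once, in a fixed order. All ties and choices are resolved by fixed rules.

\begin{algorithm}[ht]
\caption{Epoch $k\ge k_0$ of DLV at User $m$}\label{alg:dlv}
\begin{algorithmic}[1]
\State $//$ \textsc{Phase 1: estimation}
\State Sweep until the number of Phase 1 sweeps, over all epochs, is $\lceil\sqrt k\rceil$. Let $q$ be the vector of sample means from these sweeps.
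\State List the arms as $o_1,\dots,o_N$ by decreasing $q$. Compute the plan $(P,j,y)$ and the quotas $n_i$ described in the text.
\State $//$ \textsc{Phase 2: verification}
\For{each user $u$ and rank $i\le N$, in a block of $k^2$ slots}
\State Let $i'=\min\{i,M\}$.
\State If $m=u$, take \emph{test samples} of $o_i$ until at least $n_i$ are in store, counting earlier epochs. Then play $o_{i'}$.
\State If $m\ne u$, play the arm obtained by assigning $\{o_1,\dots,o_M\}\setminus\{o_{i'}\}$ in order to the users other than $u$.
\EndFor
\State \emph{Pass} if $q$ is separated and, for every $i$, the mean of the first $n_i$ test samples of $o_i$ is within $2\eps$ of $q_{o_i}$.
\State $//$ \textsc{Phase 3: access, until the epoch ends}
\If{the user has passed}
\State Play $o_{\sigma_t(m)}$ in slot $t$.
\Else
\State \emph{Recover}: sweep until, after $s$ sweeps, the means of these new samples are pairwise more than $2\sqrt{k/s}$ apart. Let $o'_1,\dots,o'_N$ be the resulting ranking.
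\State Play $\varphi(o_{\sigma_t(m)})$ if $\rho=1$, and $o'_{\sigma_t(m)}$ if $\rho<1$.
\EndIf
\end{algorithmic}
\end{algorithm}

Call $q$ \emph{separated} if the numbers $0,q_1,\dots,q_N,1$ are pairwise more than $6\eps$ apart. The \emph{plan} of user $m$ consists of a doubly stochastic matrix $P$, a depth $j\ge d_m(P)$, and weights $y_i\in[0,1]$ for the ranks $i>M$.

If $\rho<1$, then $P$ is the matrix of the rule, $j=d_m(P)$, and all $y_i=1$.

If $\rho=1$, all users have the same $q$. When $q$ is not separated, they take $P$ to be the identity. Otherwise they use $q$ in place of $\theta$, with $\hat v=(q_{o_1},\dots,q_{o_M})$, as follows.
\begin{itemize}
\item Compute $\hat J_1,\dots,\hat J_M$ as in (\ref{eq:J}), allowing each inequality to fail by at most $\sqrt\eps$. User $m$ takes $j=\hat J_m$.
\item Let $P$ minimize $\|P\hat v-r(\hat v)\|_\infty$ among the doubly stochastic matrices with $d_u(P)\le\hat J_u$ for all $u$.
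\item Take $y=y^B$, as in the proof of Lemma~\ref{lem:cost}, for the first set $B$ in a fixed order whose ratio in (\ref{eq:closed}) is within $\sqrt\eps$ of the minimum. If $M-j+1>L$, take $y=0$.
\end{itemize}

If $q$ is not separated, the quotas are zero. Otherwise $n_i=k^2$ for $i\le M$, and for $i>M$,
\begin{equation}\label{eq:quota}
n_i=\left\lceil\sqrt k+\frac{y_i\,k\ln2}{I(q_{o_i}+2\eps,\ q_{o_j}-3\eps)}\right\rceil .
\end{equation}
By Pinsker's inequality the denominator is at least $2\eps^2$. Hence $n_i\le k^2$, and every quota can be met within its block.

In all cases the users hold the same $P$. They write it as a convex combination of permutation matrices, by Birkhoff's theorem. In slot $t$ of Phase 3, $\sigma_t$ is the permutation whose count in this phase lags furthest behind its share. No count exceeds its share by more than one. So in the first $s$ slots of the phase, $\sigma_t(m)=l$ occurs $sP_{ml}+O(1)$ times, and we always have $\sigma_t(m)\le d_m(P)$.

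Finally, $\varphi$ is the bijection from $\{o_1,\dots,o_M\}$ to $\{o'_1,\dots,o'_M\}$ that fixes the common arms and matches the remaining ones in sweep order. Under common sensing, a user therefore moves only when its scheduled arm has dropped out of the top $M$. The other users need not notice that the estimate was wrong.

Call the ranking of a user with separated $q$ \emph{unsafe} if one of the following holds:
\begin{itemize}
\item $\rho=1$, and one of $o_1,\dots,o_j$ is not among the $M$ best arms;
\item $\rho<1$, and $(o_1,\dots,o_j)\ne(1,\dots,j)$.
\end{itemize}
Let $\mathcal G$ be the $\sigma$-field generated by all Phase 1 observations in all epochs. We use Hoeffding's bounds~\cite{Hoef} for the mean $\hat\mu$ of $s$ independent samples in $[0,1]$ with mean $\mu$:
\begin{align*}
\Pb(|\hat\mu-\mu|\ge x)&\le2e^{-2sx^2}\qquad(x>0),\\
\Pb(\hat\mu\le x)&\le e^{-sI(x,\mu)}\qquad(0<x<\mu).
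\end{align*}

\begin{lemma}\label{lem:test}
Given $\mathcal G$, a user whose ranking in epoch $k$ is unsafe passes with probability at most $2^{-k}$.
\end{lemma}

\begin{IEEEproof}
Phase 1 occupies deterministic slots. The times and arms of all test samples are $\mathcal G$-measurable, and those times lie outside Phase 1. Given $\mathcal G$, the user's test samples are therefore independent and have their true distributions.

Suppose $|\theta_{o_i}-q_{o_i}|>3\eps$ for some $i\le M$. Passing then requires a mean of $k^2$ samples to deviate by more than $\eps$. This has probability at most $2\exp(-2k^{8/5})\le2^{-k}$.

Otherwise, separation gives $\theta_{o_1}>\dots>\theta_{o_M}$. Let $A=\{i>M:\theta_{o_i}>\theta_{o_j}\}$. If $\rho=1$, at least $M$ arms are better than $o_j$, and exactly $j-1$ of them are among $o_1,\dots,o_M$. So $|A|\ge M-j+1$. If $\rho<1$, at least $j$ arms are better than $o_j$, so $A$ is nonempty. In both cases $\sum_{i\in A}y_i\ge1$.

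For $i\in A$ we have $\theta_{o_i}>q_{o_j}-3\eps$, while passing requires a test mean of at most $q_{o_i}+2\eps$. By (\ref{eq:quota}) this has probability at most $2^{-ky_i}$. Multiplying over $i\in A$ completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
DLV implements its rule, and the expected number of slots with a collision is $O(\sqrt{\ln n})$. For every $\theta$,
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\frac{\Reg(\theta;n)}{\ln n}\le
\begin{cases}
\sum_mc_{J_m},&\rho=1,\\[2pt]
\sum_m\sum_{i>M}w_{d_m(P),i},&\rho<1.
\end{cases}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Constants in this proof may depend on $\theta$ and on the rule. Let $G_k\in\mathcal G$ be the event that $\|q-\theta\|_\infty\le\eps$ for every user in epoch $k$. Then
\[
\Pb(G_k^c)\le\gamma_k:=2MN\exp(-2k^{1/10}).
\]

There is a deterministic $k_1$ such that, for $k\ge k_1$, the event $G_k$ implies the following. First, every user's $q$ is separated and ranks all arms correctly. Second, if $\rho=1$, then $\hat J_m=J_m$, and user $m$ selects the first exact minimizer $B$ of (\ref{eq:closed}) at $\theta$. Indeed, the finitely many quantities compared in the plan are locally Lipschitz, so replacing $\theta$ by $q$ changes them by $O(\eps)=o(\sqrt\eps)$. For large $k$, a comparison thus holds at $q$ with tolerance $\sqrt\eps$ if and only if it holds exactly at $\theta$.

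Call epoch $k$ \emph{good} if $k\ge k_1$ and $G_k$ holds. In all good epochs, user $m$ has the same depth $j_m$ and the same weights $y^m$. The sum $\sum_m\sum_{i>M}w_{j_m,i}\,y_i^m$ equals the right side of (\ref{eq:upper}). In a good epoch, a user fails to pass only if a mean of at least $\sqrt k$ test samples deviates by more than $\eps$. Hence, for $k\ge k_1$,
\begin{equation}\label{eq:allpass}
\Pb(\text{epoch $k$ is good and all users pass})\ge1-2\gamma_k.
\end{equation}
The epochs before $k_1$ cost $O(1)$. We bound the remaining loss phase by phase.

\emph{Phase 1.} It occupies $O(\sqrt{\ln n})$ of the first $n$ slots.

\emph{Phase 2.} The expected number of its slots in epochs that are not good is at most $\sum_kMNk^2\gamma_k<\infty$. In a good epoch it has no collisions. The only loss occurs when a user $m$ takes a test sample of an arm $i>M$. The other users then occupy arms $1,\dots,M-1$, so this loss is exactly $\Delta_i$.

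Test samples are kept. The number taken in good epochs up to time $n$ is therefore at most the largest quota in those epochs. Since $k\ln2\le\ln n$, this is at most
\[
\Big(\frac{y_i^m}{I(\theta_i,\theta_{j_m})}+o(1)\Big)\ln n,
\]
where the $o(1)$ term is deterministic. Multiplying by $\Delta_i$ and summing over $m$ and $i$ gives the coefficient in (\ref{eq:upper}).

\emph{Phase 3.} For $k\ge k_1$, unsafe rankings occur only on $G_k^c$. By Lemma~\ref{lem:test}, the probability that some user passes with an unsafe ranking is at most $M\gamma_k2^{-k}$.

Call a recovery accurate if, after each number $s$ of sweeps, all its sample means are within $\sqrt{k/s}$ of the true means. Some recovery in epoch $k$ is inaccurate with probability at most $2MN2^ke^{-2k}$. An accurate recovery can only return the true ranking. It lasts at most $16k/\delta^2+1$ sweeps, where $\delta=\min_{i<N}(\theta_i-\theta_{i+1})$.

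Suppose that no user passes with an unsafe ranking and that all recoveries are accurate. We claim that no slot is lossy once the recoveries have ended. If $\rho<1$, each user $m$ plays the arm of true rank $\sigma_t(m)$. If $\rho=1$, let $\varphi$ be the bijection determined by the common ranking $o$ and the true ranking. Every recovering user computes this $\varphi$. A passing user is scheduled only on arms among the $M$ best, and $\varphi$ fixes those arms. So every user plays $\varphi(o_{\sigma_t(m)})$, which proves the claim.

By (\ref{eq:allpass}), a recovery occurs with probability at most $2\gamma_k$. The expected number of lossy slots in Phase 3 of epoch $k$ is thus at most
\[
M\gamma_k+2MN(4/e^2)^k+2\gamma_kN(16k/\delta^2+1),
\]
which is summable in $k$. This proves (\ref{eq:upper}) and the bound on collisions.

It remains to check the rewards. By (\ref{eq:allpass}) and the Borel--Cantelli lemma, almost surely all late epochs are good and all users pass in them. In such epochs $\|Pv-r(v)\|_\infty=O(\eps)$. For $\rho=1$ this holds because the matrix of Lemma~\ref{lem:sched}(b) is a candidate in the minimization that defines $P$. Phases 1 and 2 occupy only $O(\ln^3n)$ slots. The martingale strong law now gives $W_m(n)/n\to r_m(v)$ almost surely.
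\end{IEEEproof}

\emph{\textbf{Remark}}: This proof uses the distributions only through Hoeffding's bounds, and each user sees one coordinate per slot. Theorem~\ref{thm:upper} therefore also holds for states in $[0,1]$ with arbitrary dependence across arms, as allowed in~\cite{GK}.

\section{Optimal Regret with Common Sensing}\label{sec:common}

Our lower bounds apply the change of measure of~\cite{LR} to one user at a time. They must hold along sample paths, since the arms on which a user settles may be random.

\begin{lemma}\label{lem:com}
Let $\theta'$ differ from $\theta$ exactly on a set $A$ of arms. Let $E_n$ be events determined by $\omega$ and the first $n$ observations of user $m$, with $\Pb_{\theta'}(E_n)=o(n^{\alpha-1})$ for all $\alpha>0$. Then, for every $\eta\in(0,1)$,
\[
\Pb_\theta\Big(E_n,\ \sum_{i\in A}T_{m,i}(n)I(\theta_i,\theta_i')\le(1-\eta)\ln n\Big)\to0.
\]
\end{lemma}

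\begin{IEEEproof}
Given $\omega$ and the user's past, its next observation is Bernoulli with the mean of the chosen arm. The log-likelihood ratio of its history is thus $\Lambda=\sum_{i\in A}S_i(T_{m,i}(n))$. Under $\theta$, each $S_i$ is a random walk with bounded steps of mean $I(\theta_i,\theta_i')$.

On the displayed event, $T_{m,i}(n)=O(\ln n)$ for $i\in A$. By Kolmogorov's maximal inequality, that event implies $\Lambda\le(1-\eta/2)\ln n$, except on a set of probability $O(1/\ln n)$. Finally,
\[
\Pb_\theta\big(E_n,\ \Lambda\le(1-\tfrac\eta2)\ln n\big)\le n^{1-\eta/2}\,\Pb_{\theta'}(E_n)\to0.
\]
\end{IEEEproof}

\begin{theorem}\label{thm:common}
Let $\rho=1$. For any sharing rule, the optimal coefficient for the policies that implement it is $\sum_{m=1}^Mc_{J_m}$. The optimal coefficient for all uniformly good policies is
\[
C^*=\sum_{j=1}^Mc_j,
\]
and it is attained by a policy that implements prioritized access.
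\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:upper} gives the upper bounds. The following proof of the lower bounds is valid for every $\rho$. Fix $\theta$ and $\eta\in(0,1)$.

Take a user $m$, an arm $j\le M$, and a set $A\subseteq\{M+1,\dots,N\}$ of size $M-j+1$. Form $\theta'$ by raising the arms of $A$ to distinct values just above $\theta_j$, so that $I(\theta_i,\theta_i')\le(1+\eta)I(\theta_i,\theta_j)$ for $i\in A$. Under $\theta'$ there are $M$ arms better than $j$, so $T_{m,j}(n)\le Z(n)$. By (\ref{eq:Z}) and Markov's inequality, Lemma~\ref{lem:com} applies to $E_n=\{T_{m,j}(n)\ge n/\ln n\}$. We use it with $\eta^2$ in place of $\eta$. With $\Pb_\theta$-probability tending to one, the following then holds for all $m$, $j$ and $A$: if $T_{m,j}(n)\ge n/\ln n$, then
\begin{equation}\label{eq:path}
\sum_{i\in A}T_{m,i}(n)I(\theta_i,\theta_j)\ge(1-\eta)\ln n.
\end{equation}

Let $D_m$ be the largest $j\le M$ with $T_{m,j}(n)\ge n/\ln n$. It exists with probability tending to one. By (\ref{eq:path}), the vector with coordinates $T_{m,i}(n)I(\theta_i,\theta_{D_m})/((1-\eta)\ln n)$ is $D_m$-feasible. So (\ref{eq:loss}) and (\ref{eq:lp}) give, with probability tending to one,
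\begin{equation}\label{eq:depthcost}
\sum_{t\le n}\ell_t\ge(1-\eta)\ln n\sum_mc_{D_m}.
\end{equation}

Suppose that the policy implements $r$, and let $\mathcal P$ be as in Lemma~\ref{lem:sched}. By (\ref{eq:Z}), (\ref{eq:lln}) and compactness, the distance from the matrix $(T_{m,j}(n)/n)_{m,j\le M}$ to $\mathcal P$ tends to zero in probability.

Call $d\in\{1,\dots,M\}^M$ \emph{admissible} if some $P\in\mathcal P$ has $d_m(P)\le d_m$ for all $m$. If $d$ is not admissible, then $\sum_m\sum_{j>d_m}P_{mj}$ has a positive minimum on $\mathcal P$. On the event $D=d$, the same sum for the empirical matrix is at most $M^2/\ln n$. Hence $\Pb_\theta(D=d)\to0$, and $D$ is admissible with probability tending to one. In that case $\sum_mc_{D_m}\ge\sum_mc_{J_m}$, by Lemma~\ref{lem:sched}(a) and the monotonicity of $c_j$. Since losses are nonnegative, we may take expectations in (\ref{eq:depthcost}) and then let $\eta\to0$.

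For an arbitrary uniformly good policy, repeat the argument with $\mathcal P$ equal to the set of all doubly stochastic matrices. The $m$-th smallest depth of such a matrix is at least $m$, which gives $C^*$.
\end{IEEEproof}

\begin{corollary}\label{cor:harm}
Let $\rho=1$ and $H_s=1+\frac12+\dots+\frac1s$. Then
\[
\sup_\theta\ C^*/C_0=H_{\min\{M,N-M\}}.
\]
Moreover, $C^*$ is attained by a deterministic policy under which the users' expected total rewards are equal in model $\mathbf M_1$, and differ by $O(\sqrt{\ln n})$ in model $\mathbf M_2$.
\end{corollary}

\begin{IEEEproof}
Summing $c_j\le C_0/h$ over $h\le\min\{M,L\}$ gives the upper bound. Now let the $M$ best means tend to $2/3$ and the others to $1/3$. All $w_{j,i}$ tend to the same number $w>0$. So $C_0\to wL$, and by (\ref{eq:closed}), $c_j\to wL/h$ whenever $h\le L$. This proves equality.

For the second claim we extract a common random index, in the manner of von Neumann. All users play one fixed arm in blocks of $M$ slots, until a block contains exactly one state equal to $1$. This takes finite expected time. The position $U$ of that state in its block is uniform, and it is independent of the elapsed time and of the future. User $m$ then starts prioritized DLV with index $m+U$ modulo $M$. The regret increases by $O(1)$. By symmetry, the users have equal expected rewards from slots in which they are alone on their arms. Collisions account for $O(\sqrt{\ln n})$ slots in expectation.
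\end{IEEEproof}

Pinsker's inequality gives $C_0\le(N-M)/(2\Delta_{M+1})$. For a fixed gap, equal expected rewards are thus achievable with coefficient $O((N-M)\log M)$, and the scaling $M(N-M)$ is not order-optimal for that problem. Equal realized rewards are more expensive.

\begin{corollary}\label{cor:fair}
Let $\rho=1$ and $M\ge2$. The optimal coefficient $C_{\rm fair}$ for fair access satisfies
\[
C^*<C_{\rm fair}\le MC_0,
\]
with $C_{\rm fair}=MC_0$ if and only if $\theta_{M-1}>\bar\theta$. If the $M$ best means are equally spaced, then $C_{\rm fair}\le2C^*$.
\end{corollary}

\begin{IEEEproof}
We use (\ref{eq:Jfair}) and $c_{M-1}\le C_0/2<c_M$. We have $m\le J_m\le M$ for all $m$. Also $J_{M-1}=M$, since the average of the best $M-1$ means exceeds $\bar\theta$. This gives both inequalities. If $\theta_{M-1}>\bar\theta$, then all $J_m=M$. Otherwise $J_1\le M-1$. For equally spaced means, $J_m=\lceil(M+m)/2\rceil$, and this takes each value at most twice.
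\end{IEEEproof}

By (\ref{eq:depthcost}), a uniformly good policy that rotates every user through all $M$ best arms has coefficient at least $MC_0$. Rotation is the approach of~\cite{LZ,GK}. For equally spaced means, it is suboptimal by a factor of at least $M/(2H_M)$.

\section{Optimal Regret with Noisy Sensing}\label{sec:noisy}

When $\rho<1$, the users cannot reliably agree on an estimate that is itself random. Their actions must then be almost determined by $\theta$ and $\omega$. Write $p_{m,i,t}(\theta)=\Pb_\theta(a_m(t)=i\mid\omega)$.

\begin{lemma}\label{lem:rigid}
If $\rho<1$, then for any policy and all $m$, $i$ and $\theta$,
\[
\sum_{t\le n}\E\big[p_{m,i,t}(\theta)(1-p_{m,i,t}(\theta))\big]\le\frac{M^2}{1-\rho^2}\,\E_\theta Z(n).
\]
\end{lemma}

\begin{IEEEproof}
Fix $t$ and $i$, and condition on $\omega$ throughout. Let $f_u$ be the indicator of $a_u(t)=i$, and let $X=(X(s))_{s<t}$. Given $X$, the variables $f_1,\dots,f_M$ are independent. Their sum equals the constant $\mathbf 1\{i\le M\}$ unless slot $t$ is lossy. Hence
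\[
\E\,\Var(f_m\mid X)\le\E\,\Var\Big(\sum_uf_u\,\Big|\,X\Big)\le M^2\,\Pb(t\text{ is lossy}).
\]
Expand $f_m$, as a function of the independent views $X^m(s)$, in its orthogonal (Efron--Stein) decomposition. Taking the conditional expectation given $X$ multiplies a component that involves $l$ slots by $\rho^l$~\cite[Ch.~8]{OD}. So $\Var(\E[f_m\mid X])\le\rho^2\Var(f_m)$. The law of total variance now gives
\[
(1-\rho^2)\Var(f_m)\le M^2\,\Pb(t\text{ is lossy}).
\]
Average over $\omega$ and sum over $t$.
\end{IEEEproof}

\begin{theorem}\label{thm:noisy}
Let $0\le\rho<1$. The optimal coefficient for the policies that implement the time-division rule with matrix $P$ is
\[
\sum_{m=1}^M\sum_{i>M}\frac{\Delta_i}{I(\theta_i,\theta_{d_m(P)})}.
\]
In particular, it is $C_{\rm LZ}$ for prioritized access and $MC_0$ for fair access.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:upper} gives the upper bound. Fix $\theta$, a user $m$ and an arm $i>M$, and let $j=d_m(P)$. Form $\theta'$ by raising arm $i$ to $\theta_j+\tau$, where $\tau>0$ is small enough that this arm gets rank $j$. Let $v'$ list the $M$ best means of $\theta'$ in order. Row $m$ of $P$ vanishes after column $j$, so
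\[
r_m(v')-r_m(v)=P_{mj}\tau=:2\kappa>0.
\]

Let $b_t$ be an arm $a$ that maximizes $p_{m,a,t}(\theta')$. It depends only on $\omega$. Let $V_n$ count the slots $t\le n$ with $a_m(t)\ne b_t$. Every probability vector satisfies $1-\max_ap_a\le\sum_ap_a(1-p_a)$. So Lemma~\ref{lem:rigid} and (\ref{eq:Z}) give $\E_{\theta'}V_n=o(n^\alpha)$ for all $\alpha>0$. Thus Lemma~\ref{lem:com} applies to $E_n=\{V_n\ge\kappa n\}$.

Next we show that $\Pb_\theta(E_n)\to1$. Put
\[
Y_n=\frac1n\sum_{t\le n}\theta'_{a_m(t)},\qquad Y'_n=\frac1n\sum_{t\le n}\theta'_{b_t},
\]
so that $|Y_n-Y_n'|\le V_n/n$. All limits below are in probability. Under $\theta'$ we have $Y_n\to r_m(v')$ by (\ref{eq:lln}), and hence $Y_n'\to r_m(v')$. Since $Y_n'$ depends only on $\omega$, this last limit also holds under $\theta$. But under $\theta$, arm $i$ is played at most $Z(n)$ times, and all other arms have the same mean in both instances. So $Y_n\to r_m(v)$ under $\theta$. The two limits differ by $2\kappa$, which gives $\Pb_\theta(E_n)\to1$.

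Lemma~\ref{lem:com} now yields
\[
\liminf_{n\to\infty}\frac{\E_\theta T_{m,i}(n)}{\ln n}\ge\frac1{I(\theta_i,\theta_j+\tau)}.
\]
Let $\tau\to0$ and apply (\ref{eq:loss}).
\end{IEEEproof}

The coefficient in Theorem~\ref{thm:noisy} does not depend on $\rho$. For prioritized access with $M\ge2$, it exceeds $C^*$ on every instance, since $c_j\le\frac1h\sum_iw_{j,i}$. The optimal coefficient is therefore discontinuous at $\rho=1$. Our last theorem shows that the restriction to time-division rules is essentially forced.

\begin{theorem}\label{thm:linear}
Let $\rho<1$, and suppose that some policy implements the sharing rule $r$. Then every nonempty open subset of the domain of $r$ contains a ball on which $r(v)=Pv$ for a fixed doubly stochastic $P$. Consequently, a real-analytic sharing rule can be implemented if and only if it is a time-division rule.
\end{theorem}

\begin{IEEEproof}
Take a closed ball inside $\{1>\theta_1>\dots>\theta_N>0\}$ on which $v$ lies in the given open set. On this ball, $\E_\theta Z(n)$ is a polynomial in $\theta$. By (\ref{eq:Z}), the ball is covered by the closed sets
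\[
\{\theta:\E_\theta Z(n)\le Kn^{1/4}\text{ for all }n\},\qquad K=1,2,\dots
\]
By Baire's theorem, one of them contains an open ball $\mathcal U$.

Fix $m$, $i$, $t$ and $\omega$. Let $\theta^s$, $0\le s\le1$, be a segment in $\mathcal U$, and put $p_s=p_{m,i,t}(\theta^s)$ and $u_s=p_s(1-p_s)$. The number $p_s$ is the probability of an event that depends on fewer than $Nt$ independent Bernoulli variables. Their means are bounded away from $0$ and $1$. Applying the Cauchy--Schwarz inequality to the score gives $|dp_s/ds|=O(\sqrt t)$, uniformly in $\omega$.

The function $g(p)=3p^2-2p^3$ satisfies $|g(p)-p|\le p(1-p)$ and $g'(p)=6p(1-p)$. Hence
\[
|p_1-p_0|\le u_0+u_1+O(\sqrt t)\int_0^1u_s\,ds.
\]
Average over $\omega$, sum over $t\le n$, and use Lemma~\ref{lem:rigid}. This gives
\[
|\E_{\theta^1}T_{m,i}(n)-\E_{\theta^0}T_{m,i}(n)|=O(n^{3/4}).
\]
Along a subsequence, the matrices $(\E_\theta T_{m,j}(n)/n)_{m,j\le M}$ therefore converge to the same limit $P$ for all $\theta\in\mathcal U$. By (\ref{eq:Z}) and (\ref{eq:lln}), $P$ is doubly stochastic and $r(v)=Pv$ for $\theta\in\mathcal U$.

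The domain of $r$ is connected. If $r$ is analytic, the identity $r(v)=Pv$ thus extends to all $v$. The converse follows from Theorem~\ref{thm:upper}.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab:num} evaluates our formulas on the three instances simulated in~\cite{GK}. In each of them the means are $0.9,0.8,\dots$, decreasing in steps of $0.1$. The entries are asymptotic coefficients, not simulation results.

\begin{table}[h]
\centering
\caption{Optimal coefficients on the instances of~\cite{GK}.}
\label{tab:num}
\begin{tabular}{c|c|cc|cc}
 & & \multicolumn{2}{c|}{common sensing}&\multicolumn{2}{c}{noisy sensing}\\
$(N,M)$&$C_0$&prioritized&fair&prioritized&fair\\ \hline
$(4,2)$&5.46&6.10&10.92&6.75&10.92\\
$(5,3)$&6.72&7.62&14.34&9.29&20.17\\
$(7,4)$&9.00&10.98&21.07&14.31&35.99
\end{tabular}
\end{table}

In the last instance, an optimal fair schedule under common sensing has two users alternate between arms $2$ and $3$, and the other two between arms $1$ and $4$. Only two users then bear the cost of verifying arm $4$. The simulations in~\cite{GK} found lower regret for the fair policy than for the prioritized one. For asymptotically optimal policies the order is reversed, on every instance with $M\ge2$ and for every $\rho$.

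\section{Conclusion}\label{sec:concl}

We have determined the optimal asymptotic regret of prioritized and fair spectrum access when no information can pass between the users. With common sensing, one formula covers all sharing rules, and the worst-case price of decentralization is $H_{\min\{M,N-M\}}$. A factor of $M$ can be forced by requiring equal realized rewards, or by requiring priorities under noisy sensing.

The results are asymptotic, and the lower-order terms of DLV are large. It would be useful to reach the same coefficients with good performance at short horizons. We have also not determined the optimum under noisy sensing when no sharing rule is imposed. For that problem, our proofs give the lower bound $C^*$ and the upper bound $C_{\rm LZ}$.

\begin{thebibliography}{99}

\bibitem{GK}
Y.~Gai and B.~Krishnamachari, ``Decentralized Online Learning Algorithms for Opportunistic Spectrum Access'', arXiv:1104.0111, 2011.

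\bibitem{LR}
T.~L.~Lai and H.~Robbins, ``Asymptotically Efficient Adaptive Allocation Rules'', \emph{Advances in Applied Mathematics}, vol.~6, pp.~4--22, 1985.

\bibitem{AVW}
V.~Anantharam, P.~Varaiya, and J.~Walrand, ``Asymptotically Efficient Allocation Rules for the Multiarmed Bandit Problem with Multiple Plays, Part I: I.I.D. Rewards'', \emph{IEEE Transactions on Automatic Control}, vol.~32, pp.~968--976, 1987.

\bibitem{LZ}
K.~Liu and Q.~Zhao, ``Distributed Learning in Multi-Armed Bandit with Multiple Players'', \emph{IEEE Transactions on Signal Processing}, vol.~58, pp.~5667--5681, 2010.

\bibitem{AMTS}
A.~Anandkumar, N.~Michael, A.~K.~Tang, and A.~Swami, ``Distributed Algorithms for Learning and Cognitive Medium Access with Logarithmic Regret'', \emph{IEEE Journal on Selected Areas in Communications}, vol.~29, 2011.

\bibitem{BK}
L.~Besson and E.~Kaufmann, ``Multi-Player Bandits Revisited'', \emph{Proc. ALT}, 2018.

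\bibitem{SIC}
E.~Boursier and V.~Perchet, ``SIC-MMAB: Synchronisation Involves Communication in Multiplayer Multi-Armed Bandits'', \emph{Proc. NeurIPS}, 2019.

\bibitem{DPE}
P.-A.~Wang, A.~Proutiere, K.~Ariu, Y.~Jedra, and A.~Russo, ``Optimal Algorithms for Multiplayer Multi-Armed Bandits'', \emph{Proc. AISTATS}, 2020.

\bibitem{HCT}
W.~Huang, R.~Combes, and C.~Trinh, ``Towards Optimal Algorithms for Multi-Player Bandits without Collision Sensing Information'', \emph{Proc. COLT}, 2022.

\bibitem{Survey}
E.~Boursier and V.~Perchet, ``A Survey on Multi-player Bandits'', \emph{Journal of Machine Learning Research}, vol.~25, 2024.

\bibitem{BB}
S.~Bubeck and T.~Budzinski, ``Coordination without Communication: Optimal Regret in Two Players Multi-Armed Bandits'', \emph{Proc. COLT}, 2020.

\bibitem{BBS}
S.~Bubeck, T.~Budzinski, and M.~Sellke, ``Cooperative and Stochastic Multi-Player Multi-Armed Bandit: Optimal Regret with Neither Communication nor Collisions'', \emph{Proc. COLT}, 2021.

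\bibitem{LS}
A.~Liu and M.~Sellke, ``The Pareto Frontier of Instance-Dependent Guarantees in Multi-Player Multi-Armed Bandits with no Communication'', \emph{Proc. COLT}, 2022.

\bibitem{GL}
T.~L.~Graves and T.~L.~Lai, ``Asymptotically Efficient Adaptive Choice of Control Laws in Controlled Markov Chains'', \emph{SIAM Journal on Control and Optimization}, vol.~35, pp.~715--743, 1997.

\bibitem{LSz}
T.~Lattimore and C.~Szepesv\'ari, ``The End of Optimism? An Asymptotic Analysis of Finite-Armed Linear Bandits'', \emph{Proc. AISTATS}, 2017.

\bibitem{NPC}
K.~Nguyen, R.~Parada, and W.~Chang, ``Improved Multiplayer Bandit Algorithm for Bernoulli Rewards'', arXiv:2609.26213, 2026.

\bibitem{BJ}
M.~Beiglb\"ock and N.~Juillet, ``On a Problem of Optimal Transport under Marginal Martingale Constraints'', \emph{Annals of Probability}, vol.~44, pp.~42--106, 2016.

\bibitem{Wit}
H.~S.~Witsenhausen, ``On Sequences of Pairs of Dependent Random Variables'', \emph{SIAM Journal on Applied Mathematics}, vol.~28, pp.~100--113, 1975.

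\bibitem{Hoef}
W.~Hoeffding, ``Probability Inequalities for Sums of Bounded Random Variables'', \emph{Journal of the American Statistical Association}, vol.~58, pp.~13--30, 1963.

\bibitem{OD}
R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\end{thebibliography}
\end{document}
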